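# Large Proximal Terms in a Proximal Method for Metrically Regular Lipschitz Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the proximal method $y=g_n(x_{n+1}-x_n)+T(x_{n+1})$ that rest on metric regularity alone require the functions $g_n$ to be small, so that the subproblems are about as badly conditioned as the original problem. We show that, for Lipschitz mappings $T:\mathbb R^d\to\mathbb R^d$, the $g_n$ can instead be taken so large that every subproblem is solved by a contraction with arbitrarily small factor. Given the dimension and the Lipschitz and regularity constants, one periodic sequence $g_n$ gives local linear convergence for all strongly subregular mappings, uniformly in $y$ for strongly regular ones. One random sequence does the same, with probability as close to one as desired, for metrically subregular and metrically regular mappings. With large deterministic terms, uniform linear convergence forces strong regularity. Large terms that are linear, or independent of $n$, cannot give the same conclusions for all strongly regular mappings. The constants obtained grow rapidly with $d$.

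**Key words:** proximal point algorithm, metric regularity, metric subregularity, strong regularity, uniform convergence.

**AMS Subject Classification:** 49J53, 47J25, 65H10.

## 1 Introduction

Aragón Artacho, Dontchev and Geoffroy [1] proposed to solve the inclusion $y\in T(x)$, for $y=0$, by the iteration

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\dots,\tag{1.1}$$

whose *proximal terms* $g_n$ are Lipschitz functions vanishing at the origin. The choice $g_n(u)=\lambda_nu$ gives the algorithm of Martinet [16] and Rockafellar [20]. If $T$ has locally closed graph and is metrically regular with constant $\kappa$, and the Lipschitz constants of the $g_n$ have supremum below $1/(2\kappa)$, then a linearly convergent sequence issues from every point near the solution [1].

Under the bound $1/(4\kappa)$, Aragón Artacho and Geoffroy [3] proved that this convergence is *uniform*: one ball of starting points serves all small $y$. They also showed that the sequence is locally unique when $T$ is strongly regular, and they analyzed an inexact version for strongly subregular mappings. The dependence of the sequences on parameters was studied further in [2].

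The smallness of $g_n$ removes the usual reason for having a proximal term. By the Lyusternik–Graves theorem (see [7]), adding such a term to $T$ leaves the regularity modulus at no less than two thirds of its original value. Under strong subregularity the subproblem may even be unsolvable: take $T(x)=|x|$, $y=0$, $x_0<0$ and $g_0(u)=u/10$. This suggests the following question.

*Can the freedom to choose nonlinear $g_n$ be used to make them dominate $T$, so that every step is easy, while convergence still follows from regularity alone?*

The later results known to us do not decide this. Those of [9, 12, 18] assume hypomonotonicity of $T^{-1}$ or a weak Minty condition, and they bound the proximal term according to the lack of monotonicity. Under metric subregularity, convergence is known for monotone [14] and submonotone [15] mappings. The recent works [4, 13] assume, respectively, a radial inequality at a solution and monotonicity relative to an auxiliary mapping.

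We answer the question for single-valued mappings $T:\mathbb R^d\to\mathbb R^d$ with Lipschitz constant $L$ and regularity constant $\kappa$. For any $\eta\in(0,1/2]$ and all large $\lambda$, we construct terms satisfying

$$g_n(0)=0,\qquad g_n-(-1)^n\lambda I\ \text{ is Lipschitz with constant }\eta\lambda.\tag{1.2}$$

The construction depends on $T$ only through $d$, $L$ and $\kappa$. Each step of (1.1) is then the fixed point of a contraction with factor at most $2L/\lambda$. As in [3] we admit relative errors, here with a fixed small tolerance $\varepsilon$:

$$y+e_{n+1}=g_n(x_{n+1}-x_n)+T(x_{n+1}),\qquad \|e_{n+1}\|\le\varepsilon\lambda\|x_{n+1}-x_n\|.\tag{1.3}$$

We prove three theorems.

- A periodic choice of $g_n$ gives local linear convergence whenever $T$ is strongly subregular. The convergence is uniform whenever $T$ is strongly regular (Theorem 4.1).
- A random choice gives local linear convergence with high probability under mere metric subregularity. Under metric regularity this holds for each $(x_0,y)$ in a fixed neighborhood, with common constants (Theorem 4.2).
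- If any deterministic sequence of dominating terms gives uniform linear convergence, then $T$ is strongly regular (Theorem 4.3).

Thus the uniform linear convergence of [3] can be retained with dominating deterministic terms exactly when $T$ is strongly regular, and randomization restores it in probability for the other metrically regular Lipschitz mappings. The setting is narrower than that of [1, 3], which allow set-valued mappings between Banach spaces. Our constants are also very large, and we do not propose the construction as a practical algorithm.

The closest ideas come from control theory, where periodic feedback is known to overcome topological obstructions to stationary feedback [5]. Extremum seeking [8] and its discrete versions [10] steer a point by vector fields that depend only on the value of a cost. Suttner and Dashkovskiy [21], see also [11], obtain exponential convergence from fields that oscillate with the logarithm of the cost. We borrow both devices. The schemes in [8, 10, 11, 21] approximate a gradient flow, and their convergence to the minimizer is proved for smooth costs without other critical points; see [22, 23] for work on local extrema and nonsmooth costs.

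Under subregularity, however, $\|T(\cdot)\|$ can have local minima accumulating at the solution, so we use a different mechanism. The alternating parts of the steps cancel on average. What remains carries the iterate out along a ray and back, more slowly on the way back wherever the residual is small. The main difficulty is that every exact step is a homeomorphism, so that some points are only delayed by a region of small residual, and not caught in it.

Section 2 fixes the terminology and Section 3 constructs the proximal terms. The three theorems are proved in Section 4. Section 5 shows that linear or stationary terms do not suffice, and that under strong subregularity the number of iterations can be exponential in $d$ for any choice of dominating terms.

## 2 Background material

The space $\mathbb R^d$ carries the Euclidean norm. We write $\mathbb B_r(x)$ for the closed ball, with $\mathbb B_\infty(x)=\mathbb R^d$, and $[x,z]$ for the segment between two points. Throughout, $T:\mathbb R^d\to\mathbb R^d$ is Lipschitz with constant $L>0$.

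**Definition 2.1.** *Let $T(\bar x)=0$ and $\kappa>0$, and consider the inequality*

$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\|T(x)-y\|.\tag{2.1}$$

*The mapping $T$ is metrically subregular at $\bar x$ for $0$ with constant $\kappa$ if (2.1) holds for $y=0$ and all $x$ in a neighborhood $U$ of $\bar x$. It is metrically regular there if (2.1) holds for all $x\in U$ and all $y$ in a neighborhood $V$ of $0$. It is strongly subregular, respectively strongly regular, if the neighborhoods can moreover be chosen so that $T^{-1}(y)\cap U$ has at most one point for each $y$ concerned.*

In both cases, for $(x,y)$ close to $(\bar x,0)$, a point of $T^{-1}(y)$ nearest to $x$ lies in $U$. Strong regularity therefore provides $r>0$ and, for all small $y$, a solution $s=s(y)$ with $\|s-\bar x\|\le\kappa\|y\|$ and

$$T(s)=y,\qquad \|x-s\|\le\kappa\|T(x)-y\|\quad\text{for all }x\in\mathbb B_r(s).\tag{2.2}$$

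Strong subregularity gives (2.2) with $y=0$ and $s=\bar x$.

If $T$ is Lipschitz only on a ball around $\bar x$, one may compose it with the projection onto that ball. This preserves the four properties, and our convergence estimates keep the iterates in the ball when $(x_0,y)$ is close to $(\bar x,0)$.

**Definition 2.2.** *A Lipschitz function $g:\mathbb R^d\to\mathbb R^d$ is $\mu$-expansive if $g(0)=0$ and $\|g(u)-g(u')\|\ge\mu\|u-u'\|$ for all $u,u'$. The terms $g_n$ dominate $T$ if they are all $\mu$-expansive for some $\mu>L$.*

An expansive function is bijective, since its range is closed and, by invariance of domain, open. For dominating terms, (1.1) reads

$$x_{n+1}=x_n+g_n^{-1}(y-T(x_{n+1})).$$

The right side is a contraction in $x_{n+1}$ with factor $L/\mu$. Hence $x_{n+1}$ exists, is unique, depends continuously on $(x_n,y)$, and satisfies

$$\|x_{n+1}-x_n\|\le\frac{\|T(x_n)-y\|}{\mu-L}.\tag{2.3}$$

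Functions satisfying (1.2) are $(\lambda/2)$-expansive.

## 3 Construction of the proximal terms

Fix $d,L,\kappa$, a number $\eta\in(0,1/2]$ and an integer $m\ge1$. Set

$$K=\lceil\kappa L\rceil,\qquad S=16K,\qquad Q=S^2,\qquad R=7S,$$

and note that

$$K(2R+1)\le Q-1.\tag{3.1}$$

Let $\theta_i=2+i/m$ for $0\le i\le m$. For $t\in[1,Q]$ and $1\le i\le m$, define

$$a(t)=\min\{1,\,t-1,\,Q-t\},\qquad b_i(t)=\min\bigl\{a(t),\,m\max\{0,t-\theta_{i-1}\}\bigr\}.$$

Thus $a=1$ on $[2,Q-1]$, while $b_i=0$ on $[1,\theta_{i-1}]$ and $b_i=a$ on $[\theta_i,Q]$. Extend these functions to $[0,\infty)$ by

$$a(Qt)=Qa(t),\qquad b_i(Qt)=Qb_i(t).\tag{3.2}$$

The extensions are $m$-Lipschitz, vanish at $0$ and at all integer powers of $Q$, and satisfy $0\le b_i\le a$.

Let $f:\mathbb R^d\to[0,\infty)$ be $K$-Lipschitz and let $w$ be a unit vector. Starting from $x$, follow first one and then the other of the equations

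$$\dot z=a(f(z))\,w,\qquad \dot z=-b_i(f(z))\,w,\tag{3.3}$$

each for time $R$. Denote the final point by $M_{w,i}(x)$. We call the index $i$ *bad for* $(x,w)$ if $M_{w,i}(x)\ne x$ and $f(M_{w,i}(x))>4$.

**Lemma 3.1.** *The point $x^+=M_{w,i}(x)$ satisfies $f(x^+)\le Qf(x)$. If $f(x)<Q$, the following also hold, with $W=\{z\in\mathbb B_R(x): f(z)\le3\}$.*

*(i) Either $x^+=x$, or $x^+\in[x,z]$ for some $z\in W$.*

*(ii) If $f(x)\le K(R+1)$ and $f\le2$ at some point of $[x,x+Rw]$, then $x^+\in\operatorname{conv}W$, and $x^+\ne x$ unless $f(x)\le2$.*

*(iii) At most $KR$ indices are bad for $(x,w)$.*

*Proof.* Both fields in (3.3) are Lipschitz and vanish where $f$ is zero or a power of $Q$. A nonconstant trajectory cannot meet these level sets, which gives the first assertion.

If $f(x)<Q$, both speeds remain at most $1$, so $x^+\in\mathbb B_R(x)$. If $f(x)\le1$, then $x^+\in W$ and (i)–(iii) are immediate. Assume therefore that $1<f(x)<Q$, so that $1<f<Q$ along both legs.

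Put $\varphi(t)=f(x+tw)$. Let the first leg end at $x+t_*w$ and the second at $x+t_iw$. With $a$ in place of $b_i$, the second leg would retrace the first. Since $b_i\le a$, comparison for scalar differential equations gives $0\le t_i\le t_*\le R$.

Let $\nu_i$ be the minimum of $\varphi$ on $[t_i,t_*]$. If $\nu_i\ge\theta_i$, then $b_i\circ\varphi=a\circ\varphi$ along the second leg, and so $t_i=0$. Thus

$$t_i>0\ \Longrightarrow\ \nu_i<\theta_i\le3.\tag{3.4}$$

This proves (i).

For (ii), let $t'$ be the least point of $[0,R]$ with $\varphi(t')\le2$. By (3.1), $2<\varphi\le Q-1$ on $[0,t')$. The first leg has unit speed there, so $t'\le t_*$. Since $b_i(\varphi(t'))=0$, the second leg cannot cross $t'$, and $t'\le t_i$. If $t_i>0$, then by (3.4) the point $x^+$ lies between two points of $W$. If $t_i=0$, then $t'=0$, so $f(x)\le2$ and $x^+=x\in W$.

For (iii), let $i$ be bad. If $\nu_i\le\theta_{i-1}$, the second leg meets a zero of its field and is therefore constant. This gives $\varphi(t_i)=\nu_i\le3$, which is false. Together with (3.4), we obtain $\theta_{i-1}<\nu_i<\theta_i$.

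Now let $i<j$ both be bad. Then $\nu_i<\nu_j$, so the value $\nu_i$ is attained in $[t_i,t_*]\setminus[t_j,t_*]$. In particular $t_i<t_j$, and $\varphi<3$ somewhere between these points, whereas $\varphi>4$ at both. Hence $t_j-t_i>2/K$. The number of bad indices is thus at most $1+KR/2\le KR$. $\square$

We next chain these motions together. Choose a finite set $D$ of unit vectors such that every unit vector is within $1/(2KR)$ of $D$. Let $w_1,\dots,w_P$ consist of $4KR$ consecutive *rounds*, each listing all of $D$, and put $\delta=1/(4KPQ)$.

A *sweep* for $f$, with indices $i_1,\dots,i_P\in\{1,\dots,m\}$, is a sequence $z_0,\dots,z_P$ such that

$$\|z_k-z_k^*\|\le\delta f(z_{k-1}),\qquad\text{where } z_k^*=M_{w_k,i_k}(z_{k-1}),\quad k=1,\dots,P.$$

The sweep is *good* if there is no $k$ for which $f(z_{k-1})<Q$ and $i_k$ is bad for $(z_{k-1},w_k)$.

**Lemma 3.2.** *Every sweep satisfies $f(z_k)\le(2Q)^kf(z_0)$. Suppose in addition that $f(s)=0$ and $\|z_0-s\|\le R$.*

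*(i) If $\|x-s\|\le f(x)$ for all $x\in\mathbb B_{3R}(s)$, then $\|z_P-s\|\le7$.*

*(ii) If $f(z_0)\le R$ and the sweep is good, then $f(z_P)\le7$.*

*Proof.* Lemma 3.1 gives $f(z_k)\le(Q+K\delta)f(z_{k-1})$, and hence the first assertion.

Assume $s=0$ and put $\gamma=1/(4K)$. Whenever $f(z_{k-1})\le Q$, we have $\|z_k-z_k^*\|\le\gamma/P$. We shall also use the following fact:

$$\|x\|\le R+\gamma\ \Longrightarrow\ \|x+tw\|\le1/K\quad\text{for some }w\in D,\ t\in[0,R].\tag{3.5}$$

To see it, take $t=\min\{\|x\|,R\}$ and, if $x\neq0$, take $w$ within $1/(2KR)$ of $-x/\|x\|$.

(i) Suppose that $\|z_{k-1}\|\le R+1$. Then $f(z_{k-1})\le K(R+1)$. The set $W$ associated with $z_{k-1}$ lies in $\mathbb B_{3R}(0)$, and hence in $\mathbb B_3(0)$. Lemma 3.1(i) gives $\|z_k^*\|\le\max\{\|z_{k-1}\|,3\}$. By induction, $\|z_k\|\le R+k\gamma/P$, so these conclusions hold for every $k$. In particular, if $\|z_k^*\|\le6$ for some $k$, then $\|z_P\|\le6+\gamma\le7$.

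Suppose instead that $\|z_k^*\|>6$ for all $k$. If $z_k^*\ne z_{k-1}$, then $z_{k-1}-z_k^*$ is a positive multiple of $z_k^*-z$ for some $z\in\mathbb B_3(0)$. The cosine of its angle with $z_k^*$ is at least

$$\frac{\|z_k^*\|-3}{\|z_k^*\|+3}>\frac13.$$

Consequently $\|z_{k-1}-z_k^*\|\le3(\|z_{k-1}\|-\|z_k^*\|)$ for every $k$. Summation yields

$$\sum_{k=1}^P\|z_k-z_{k-1}\|\le3R+4\gamma\le4R.$$

One of the $4KR$ rounds therefore contributes at most $1/K$ to this sum. Apply (3.5) to the point at which that round starts, and take $k$ in the round with $w_k=w$. Then $\|z_{k-1}+tw_k\|\le2/K$, so $f(z_{k-1}+tw_k)\le2$. Lemma 3.1(ii) gives $\|z_k^*\|\le3$, a contradiction.

(ii) As long as $f(z_{k-1})\le R+1$, goodness means that $z_k^*=z_{k-1}$ or $f(z_k^*)\le4$. Hence

$$f(z_k)\le\max\{f(z_{k-1}),4\}+K\gamma/P.$$

By induction this holds for all $k$, with $f(z_k)\le R+1$. If $f(z_k^*)\le4$ for some $k$, it follows that $f(z_P)\le4+K\gamma\le7$.

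Otherwise $z_k^*=z_{k-1}$ and $f(z_{k-1})>4$ for all $k$, so the whole sweep lies in $\mathbb B_\gamma(z_0)$. Apply (3.5) to $z_0$ and take $k$ with $w_k=w$. Again $f(z_{k-1}+tw_k)\le2$, and Lemma 3.1(ii) gives $z_k^*\ne z_{k-1}$, a contradiction. $\square$

It remains to make the proximal method perform sweeps. For $\lambda\ge1$ put

$$N=\lceil2\lambda R\kappa m/\eta\rceil,\qquad\Theta=1+2R\kappa m/\eta,$$

so that $N\le\Theta\lambda$. Given a $\kappa m$-Lipschitz function $H:\mathbb R^d\to\mathbb R^d$ with $H(0)=0$, define

$$G_n(v)=\frac{(-1)^n}{\lambda}\,v+\frac RN\,H(v),\qquad g_n=G_n^{-1}.\tag{3.6}$$

The second summand has Lipschitz constant at most $\eta/(2\lambda)$. Thus $G_n$ is a $(2/\lambda)$-Lipschitz bijection and $g_n$ is $2\lambda$-Lipschitz. The identity

$$g_n(u)-(-1)^n\lambda u=-(-1)^n\frac{\lambda R}{N}H(g_n(u))$$

shows that (1.2) holds. From now on we write $F(x)=y-T(x)$. The next lemma is a standard averaging estimate, in the relative form that we need.

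**Lemma 3.3.** *There is a constant $C_0$, depending only on $L,\kappa,m,\eta$, with the following property. Suppose that $\alpha:=\varepsilon+L/\lambda\le1/4$ and that $x_j,\dots,x_{j+N}$ satisfy (1.3) with the terms (3.6). Let $\zeta$ be the value at time $R$ of the solution of $\dot x=H(F(x))$ starting from $x_j$. Then*

$$\sum_{n=j}^{j+N-1}\|x_{n+1}-x_n\|\le C_0\|F(x_j)\|,\qquad\|x_{j+N}-\zeta\|\le C_0\alpha\|F(x_j)\|.$$

*Proof.* Put $h=1/\lambda$ and $Z=(\lambda R/N)\,H\circ F$. The field $Z$ is $L$-Lipschitz, $\|Z(x)\|\le\|F(x)\|$, and

$$G_n(F(x))=h\bigl((-1)^nF(x)+Z(x)\bigr).$$

The step $u_n=x_{n+1}-x_n$ equals $G_n(F(x_{n+1})+e_{n+1})$, so

$$\|u_n-G_n(F(x_n))\|\le2\alpha\|u_n\|.\tag{3.7}$$

It follows that $\|u_n\|\le4h\|F(x_n)\|$ and $\|F(x_{n+1})\|\le(1+4Lh)\|F(x_n)\|$. Since $Nh\le\Theta$, all the residuals are bounded by $\Phi:=e^{4L\Theta}\|F(x_j)\|$. Hence $\sum\|u_n\|\le4\Theta\Phi$, which is the first estimate.

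Grouping consecutive terms in pairs, we find for $0\le k\le N$ that

$$h\Bigl\|\sum_{n=j}^{j+k-1}(-1)^nF(x_n)\Bigr\|\le h(4L\Theta+1)\Phi\le\alpha(4\Theta+1/L)\Phi.$$

Together with (3.7), this gives

$$\Bigl\|x_{j+k}-x_j-h\sum_{l=0}^{k-1}Z(x_{j+l})\Bigr\|\le\alpha(12\Theta+1/L)\Phi.$$

The solution of $\dot z=Z(z)$, $z(0)=x_j$, satisfies $z(Nh)=\zeta$. By Gronwall's inequality its speed is at most $\Phi$ on $[0,Nh]$. Therefore

$$\Bigl\|z(kh)-x_j-h\sum_{l=0}^{k-1}Z(z(lh))\Bigr\|\le NLh^2\Phi\le\alpha\Theta\Phi.$$

Subtracting and using the discrete Gronwall inequality, we obtain $\|x_{j+N}-\zeta\|\le\alpha(13\Theta+1/L)e^{L\Theta}\Phi$. $\square$

We can now define the whole sequence $g_n$. Divide the iterations into *stages* $\ell=0,1,2,\dots$, each made of $P$ pairs of blocks of $N$ iterations. Choose indices $i_{\ell,k}\in\{1,\dots,m\}$ and put

$$\Sigma_\ell=\{S^j: j\in\mathbb Z,\ j\equiv\ell \ (\mathrm{mod}\ 2)\}.$$

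In the two blocks of the $k$th pair of stage $\ell$, use (3.6) with, respectively,

$$H(v)=\sigma\,a(\kappa\|v\|/\sigma)\,w_k\qquad\text{and}\qquad H(v)=-\sigma\,b_{i_{\ell,k}}(\kappa\|v\|/\sigma)\,w_k,\tag{3.8}$$

where $\sigma\in\Sigma_\ell$. By (3.2), these functions do not depend on which $\sigma\in\Sigma_\ell$ is taken. A stage therefore acts at all these scales at once.

**Lemma 3.4.** *There are positive constants $\varepsilon,c,C_2$ and $\lambda_0\ge\max\{1,8L,L/\varepsilon\}$, depending only on $d,L,\kappa,m,\eta$, with the following property. Let $\lambda\ge\lambda_0$, let $x_n$ satisfy (1.3) with the terms just defined, and let $\xi_\ell=x_{2PN\ell}$.*

*(i) For each $\sigma\in\Sigma_\ell$, the points $z_k=x_{2N(P\ell+k)}/\sigma$, $0\le k\le P$, form a sweep with indices $i_{\ell,k}$ for the $K$-Lipschitz function*

$$f_\sigma(z)=\kappa\|F(\sigma z)\|/\sigma.$$

*(ii) The steps of stage $\ell$ have total length at most $C_2\kappa\|F(\xi_\ell)\|$.*

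*(iii) If $\kappa\|F(\xi_\ell)\|\le2^{-\ell}\rho$ for all $\ell$, then $x_n$ converges to a point $x\in T^{-1}(y)$, and $\|x_n-x\|\le4C_2\rho\,e^{-cn/\lambda}$ for all $n$.*

*Proof.* Set $C_1=C_0(1+LC_0+e^{mKR})$ and

$$\varepsilon=\tfrac12\min\{1/4,\ \delta\kappa/C_1\},\qquad\lambda_0=\max\{1,L/\varepsilon\}.$$

Then $\alpha\le2\varepsilon$, and Lemma 3.3 applies to every block.

Let $x,x',x''$ be the iterates at the beginning, middle and end of the $k$th pair. The substitution $x=\sigma z$ turns the two differential equations associated with (3.8) into (3.3) for $f_\sigma$. The time-$R$ map of the second equation is $e^{mKR}$-Lipschitz, and $\|F(x')\|\le(1+LC_0)\|F(x)\|$. Two applications of Lemma 3.3 give

$$\|x''-\sigma M_{w_k,i_{\ell,k}}(x/\sigma)\|\le C_1\alpha\|F(x)\|\le\delta\kappa\|F(x)\|.$$

This is (i).

The steps of the same pair have total length at most $C_0(2+LC_0)\|F(x)\|\le C_1\|F(x)\|$. By the first assertion of Lemma 3.2, (ii) holds with $C_2=P(2Q)^PC_1/\kappa$.

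Under the hypothesis of (iii), the steps from stage $\ell$ onward have total length at most $2^{1-\ell}C_2\rho$. The sequence therefore converges, and its limit is a zero of $F$. Since $\lfloor n/(2PN)\rfloor\ge n/(2P\Theta\lambda)-1$, the estimate follows with $c=(\ln2)/(2P\Theta)$. $\square$

**Remark 1.** Since $\lambda\ge8L$, the terms dominate $T$, so the exact sequence (1.1) exists and is unique. Since $L\le\varepsilon\lambda$, the explicit iteration

$$x_{n+1}=x_n+G_n(y-T(x_n))\tag{3.9}$$

also satisfies (1.3), with $e_{n+1}=T(x_{n+1})-T(x_n)$. One evaluation of $T$ thus solves each subproblem to the accuracy required below.

## 4 Uniform convergence of the exact and inexact methods

We begin with locally unique solutions.

**Theorem 4.1.** *Given $d\ge1$, $L,\kappa>0$ and $\eta\in(0,1/2]$, there are positive constants $\lambda_0,\varepsilon,c,C$ such that, for each $\lambda\ge\lambda_0$, some periodic sequence $g_n$ satisfying (1.2) has the following property.*

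*Let $T:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, and let (2.2) hold for some $y$, $s$ and $r\in(0,\infty]$. For every $x_0\in\mathbb B_{r/C}(s)$ there is exactly one sequence generated by (1.1). This sequence, and every sequence starting from $x_0$ that satisfies (1.3), obeys*

$$\|x_n-s\|\le Ce^{-cn/\lambda}\|x_0-s\|\quad\text{for all }n.\tag{4.1}$$

*In particular, if $T$ is strongly subregular at $\bar x$ for $0$ with constant $\kappa$, then (4.1) holds for $y=0$, $s=\bar x$ and all $x_0$ near $\bar x$. If $T$ is strongly regular there with constant $\kappa$, it holds with $s=s(y)$ for all $(x_0,y)$ in a neighborhood of $(\bar x,0)$.*

*Proof.* Use the construction of Section 3 with $m=1$. The sequence $g_n$ then has period $4PN$. Existence and uniqueness follow from Remark 1. If $x_0=s$, the sequence is constant by Lemma 3.4(ii).

Otherwise, let $\sigma_0$ be the least element of $\Sigma_0$ with $\|x_0-s\|\le R\sigma_0$. Then $R\sigma_0\le Q\|x_0-s\|$, so $3R\sigma_0\le r$ provided that $C\ge3Q$. Put $\sigma_\ell=S^{-\ell}\sigma_0\in\Sigma_\ell$. We claim that

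$$\|\xi_\ell-s\|\le R\sigma_\ell\quad\text{for all }\ell.$$

Suppose this holds for some $\ell$. By (2.2), the function $f_{\sigma_\ell}$ and its zero $s/\sigma_\ell$ satisfy the hypotheses of Lemma 3.2(i). Applying that lemma to the sweep of Lemma 3.4(i) gives $\|\xi_{\ell+1}-s\|\le7\sigma_\ell=R\sigma_{\ell+1}$. The claim follows by induction.

Hence $\xi_\ell\to s$ and $\kappa\|F(\xi_\ell)\|\le2^{-\ell}KQ\|x_0-s\|$. Lemma 3.4(iii) gives (4.1) with $C=\max\{3Q,4C_2KQ\}$. The last two assertions follow from the discussion of (2.2). $\square$

When solutions are not isolated, an iterate may be left between two regions of small residual. Lemma 3.1(iii) shows that few indices can cause this, which suggests drawing them at random. For random terms $g_n$ and a fixed $x_0$, we call a sequence *nonanticipative* if each $x_{n+1}$ is a function of $g_0,\dots,g_n$. The exact sequence and the sequence (3.9) are of this kind.

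**Theorem 4.2.** *Given $d\ge1$, $L,\kappa>0$ and $\eta\in(0,1/2]$, there are positive constants $\lambda_0,\varepsilon,c,C$ such that, for each $\lambda\ge\lambda_0$, some random sequence $g_n$, drawn from a finite set of functions and satisfying (1.2), has the following property.*

*Let $T:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. Let $x_0,y\in\mathbb R^d$, $r\in(0,\infty]$ and $p\in(0,1)$ be such that (2.1) holds for all $x\in\mathbb B_r(x_0)$ and*

$$C\|T(x_0)-y\|\le pr.$$

*Then any nonanticipative sequence starting from $x_0$ and satisfying (1.3) has probability at least $1-p$ of converging to a point $x\in T^{-1}(y)$ with*

$$\|x_n-x\|\le\frac Cp\,e^{-cn/\lambda}\,\|T(x_0)-y\|\quad\text{for all }n.\tag{4.2}$$

*In particular, fix $p$. If $T$ is metrically subregular at $\bar x$ for $0$ with constant $\kappa$, the conclusion holds for $y=0$ and each $x_0$ near $\bar x$. If $T$ is metrically regular there with constant $\kappa$, it holds for each $(x_0,y)$ in a neighborhood of $(\bar x,0)$.*

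*Proof.* The number $P$ does not depend on $m$, so we may take

$$m=4PKRQ(2Q)^P.$$

Let the indices $i_{\ell,k}$ be independent and uniformly distributed on $\{1,\dots,m\}$. Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by the indices of the stages before $\ell$.

Define $\sigma_\ell$ as the least element of $\Sigma_\ell$ with $\kappa\|F(\xi_\ell)\|\le R\sigma_\ell$, or as $0$ if $F(\xi_\ell)=0$. It is $\mathcal F_\ell$-measurable, and

$$\kappa\|F(\xi_\ell)\|\le R\sigma_\ell\le Q\kappa\|F(\xi_\ell)\|.\tag{4.3}$$

We show that

$$\mathbb E[\sigma_{\ell+1}\mid\mathcal F_\ell]\le\sigma_\ell/2\quad\text{whenever }\xi_\ell\in\mathbb B_r(x_0).\tag{4.4}$$

If $\sigma_\ell=0$, this follows from Lemma 3.4(ii). Otherwise, condition on $\mathcal F_\ell$ and consider the sweep of stage $\ell$ for $f=f_{\sigma_\ell}$. By (4.3) and (2.1), $f(z_0)\le R$ and $f$ has a zero within distance $R$ of $z_0$.

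Each index $i_{\ell,k}$ is independent of the earlier indices, which determine $z_{k-1}$. By Lemma 3.1(iii), the sweep fails to be good with probability at most $PKR/m$. If it is good, Lemma 3.2(ii) gives $\kappa\|F(\xi_{\ell+1})\|\le R\sigma_\ell/S$, so $\sigma_{\ell+1}\le\sigma_\ell/S$. In every case, (4.3) and the first assertion of Lemma 3.2 give $\sigma_{\ell+1}\le Q(2Q)^P\sigma_\ell$. The conditional expectation is therefore at most $(1/16+1/4)\sigma_\ell$, which proves (4.4).

Let $\tau$ be the first $\ell$ with $\xi_\ell\notin\mathbb B_r(x_0)$, or $\infty$ if there is none. By (4.4), the process $2^\ell\sigma_\ell$ stopped at $\tau$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-p$ it never exceeds $\sigma_0/p$. On that event, (4.3) gives

$$\kappa\|F(\xi_\ell)\|\le2^{-\ell}\rho\quad\text{for all }\ell<\tau,\qquad\text{where }\rho=Q\kappa\|F(x_0)\|/p.$$

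Take $C=4C_2Q\kappa$. If $\tau$ were finite on this event, Lemma 3.4(ii) would give $\|\xi_\tau-x_0\|\le2C_2\rho\le r$, which is impossible. Thus $\tau=\infty$, and Lemma 3.4(iii) yields (4.2).

For the last assertions, choose $r$ with $\mathbb B_{2r}(\bar x)\subset U$. It then suffices that $x_0\in\mathbb B_r(\bar x)$ and $C(L\|x_0-\bar x\|+\|y\|)\le pr$, with $y=0$ or $y\in V$ respectively. $\square$

If (2.1) holds on all of $\mathbb R^d$, one can let $p\to0$, and the method converges linearly almost surely from each starting point. The exceptional event in Theorem 4.2 depends on $x_0$ and $y$. The next theorem shows that deterministic terms cannot give uniform linear convergence beyond the strongly regular case, even if they are designed for a single mapping.

**Theorem 4.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz with $T(\bar x)=0$. The following are equivalent.*

*(i) $T$ is strongly regular at $\bar x$ for $0$.*

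*(ii) There are terms $g_n$ dominating $T$, neighborhoods $U$ of $\bar x$ and $V$ of $0$, and constants $C>0$, $q\in(0,1)$ such that, for every $(x_0,y)\in U\times V$, the sequence (1.1) converges to a point $\pi(x_0,y)\in T^{-1}(y)$ with*

$$\|x_n-\pi(x_0,y)\|\le Cq^n\|x_0-\pi(x_0,y)\|\quad\text{for all }n.$$

*Proof.* Theorem 4.1 shows that (i) implies (ii). Assume (ii), with $U$ and $V$ open and bounded, and fix $j$ with $Cq^j\le1/2$. By (2.3), each step multiplies the residual by at most $\mu/(\mu-L)$. Hence $\|x_j-x_0\|\le\kappa'\|T(x_0)-y\|$, where $\kappa'$ depends only on $j,\mu,L$. It follows that

$$\|x_0-\pi(x_0,y)\|\le2\|x_j-x_0\|\le2\kappa'\|T(x_0)-y\|.$$

This is metric regularity.

The right side is bounded on $U\times V$. The continuous functions $(x_0,y)\mapsto x_n$ therefore converge uniformly there, and $\pi$ is continuous. The function $s(y)=\pi(\bar x,y)$ satisfies $s(0)=\bar x$ and $T(s(y))=y$, so it is injective. By invariance of domain, $s(V)$ is an open neighborhood of $\bar x$. The mapping $T$ is injective on it, which gives (i). $\square$

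For example, let $T(z)=z^2/|z|$ on the complex plane, with $T(0)=0$. This mapping preserves moduli and doubles arguments. It is $2$-Lipschitz and satisfies (2.1) with $\kappa=1$ for all $x$ and $y$, but $T(-z)=T(z)$. The random method converges linearly almost surely for each $(x_0,y)$, whereas no deterministic dominating terms satisfy (ii) at the origin.

**Remark 2.** The theorems apply to generalized equations $y\in\phi(x)+\mathcal A(x)$ in $\mathbb R^d$, with $\phi$ Lipschitz with constant $L'$ and $\mathcal A$ maximal monotone, through Robinson's normal map [19]. Put $J=(I+\mathcal A)^{-1}$ and $T(z)=\phi(Jz)+z-Jz$. Then $T$ is Lipschitz and $T(z)\in(\phi+\mathcal A)(Jz)$. The solutions $x'$ of the generalized equation correspond bijectively to the solutions $z'=x'+y-\phi(x')$ of $T(z')=y$, and

$$\|z-z'\|\le(1+L')\|Jz-x'\|+\|T(z)-y\|.$$

Each of the four regularity properties, in its usual set-valued form [7], therefore passes from $\phi+\mathcal A$ at $\bar x$ to $T$ at $\bar x-\phi(\bar x)$. The constant $\kappa$ becomes $1+(1+L')\kappa$.

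## 5 Limits on the choice of the proximal terms

The terms of Section 3 are nonlinear and vary with $n$. Both features are already needed for the $2^d$ diagonal matrices with entries $\pm1$, which are strongly regular with $L=\kappa=1$. Denote this set of matrices by $\mathcal D$. Throughout this section, $y=0$.

**Proposition 5.1.** *Let the $g_n$ be linear and $\mu$-expansive with $\mu>1$. For some $T=A\in\mathcal D$, the starting points from which (1.1) converges to $0$ form a proper subspace of $\mathbb R^d$.*

*Proof.* The iteration is $x_n=(I+g_n^{-1}A)x_{n+1}$. Since $\|g_n^{-1}A\|<1$, the determinant of $I+g_n^{-1}A$ is positive. It is affine in each diagonal entry of $A$, so its mean over $\mathcal D$ is $1$. By the inequality of arithmetic and geometric means,

$$\prod_{A\in\mathcal D}\det(I+g_n^{-1}A)\le1.$$

Writing $x_n=E_n^Ax_0$, we obtain $\prod_{A\in\mathcal D}\det E_n^A\ge1$ for all $n$. Hence $E_n^A$ cannot tend to zero for every $A$. $\square$

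The next argument is a discrete form of the classical degree obstruction to stationary stabilization, for which see [5]. We use the following congruence (see [6]). If $J:\mathbb R^d\to\mathbb R^d$ is continuous, $J(0)=0$, $k$ is prime and $0$ is an isolated fixed point of $J^k$, then the fixed point indices of $J$ and $J^k$ at $0$ are congruent modulo $k$.

**Proposition 5.2.** *Let $g_n=g$ for all $n$, where $g$ is $\mu$-expansive with $\mu>1$. For some $T=A\in\mathcal D$, no estimate $\|x_n\|\le Cq^n\|x_0\|$ with $q\in(0,1)$ holds for all sequences (1.1) starting near $0$.*

*Proof.* The step $J:x_n\mapsto x_{n+1}$ satisfies

$$J^{-1}=I-g^{-1}\circ(-A),\qquad I-J=g^{-1}\circ(-A)\circ J.$$

The first mapping is the identity minus a contraction, so $J$ is a homeomorphism of degree $1$. The homeomorphism $g$ has degree $\pm1$. Choose the sign of $\det A$ so that $I-J$ has degree $-1$. The index of $J$ at $0$ is then $-1$.

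If the estimate held, a large odd prime $k$ would satisfy $\|J^k(x)\|\le\|x\|/2$ near $0$. The index of $J^k$ would be $1$, contrary to the congruence. $\square$

Finally, we consider the dimension. One can take $|D|\le(1+4KR)^d$. For $m=1$, the constants $C_0,C_1,\Theta$ do not depend on $d$. With $L,\kappa,\eta$ fixed and $\lambda=\lambda_0$, the period in Theorem 4.1 is therefore $O(P^2)$, which is at most exponential in $d$. The resisting oracle argument of [17] shows that an exponential number of iterations cannot be avoided under strong subregularity.

**Proposition 5.3.** *Let the $g_n$ be $\mu$-expansive with $\mu>3$. There are a $3$-Lipschitz mapping $T$ and a zero $\bar x\ne0$ of $T$, with $\|x-\bar x\|\le2\|T(x)\|$ for all $x$, such that the sequence (1.1) starting from $x_0=0$ satisfies*

$$\|x_n-\bar x\|\ge\tfrac12\|x_0-\bar x\|\quad\text{for }0\le n\le2^d-2.$$

*Proof.* Fix a unit vector $w$, and let $x_n$ be the sequence generated from $0$ for $T_0(x)=\max\{1,\|x\|\}\,w$. By comparison of volumes, there is $\bar x\in\mathbb B_1(0)$ at distance at least $1/2$ from each of $x_0,\dots,x_{2^d-2}$. Define

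$$T(x)=\min\bigl\{\max\{1,\|x\|\},\ 3\|x-\bar x\|\bigr\}\,w.$$

This mapping is $3$-Lipschitz. It satisfies the error bound because $\|x-\bar x\|\le2\max\{1,\|x\|\}$.

If $\|x-\bar x\|\ge1/2$, then $\max\{1,\|x\|\}\le1+\|x-\bar x\|\le3\|x-\bar x\|$, so $T(x)=T_0(x)$. By uniqueness of the steps, $x_0,\dots,x_{2^d-2}$ are also the first iterates for $T$. Since $\|x_0-\bar x\|\le1$, the conclusion follows. $\square$

We do not know whether an exponential number of iterations is also necessary for strongly regular Lipschitz mappings.
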